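# Ordinal algorithms for packing splittable items with cardinality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In bin packing with splittable items and cardinality constraints, $n$ items of arbitrary sizes are cut into parts and packed into unit bins that hold at most $k$ parts each. We ask whether one can decide which items may use which bins before the sizes are known, given only their sorted order and an integer bound $W$ on their sum. The cuts are chosen after the sizes are revealed.

We show that the number of bins required is $\max\{W,\lceil (n+W\ln\min\{n,W\}+O(W))/k\rceil\}$, for all $n$, $W$ and $k\ge2$. In particular, one fixed layout of $m$ bins packs every sorted input of total size $m$, with no waste, once $k\ge n/m+\ln\min\{n,m\}+O(1)$. This is impossible if $k<n/m+\ln\min\{n,m\}-1$.

For items of size at most 1, we show that the best asymptotic approximation ratio in this model is $3/2$ for $k=2$, and $1+(\ln k-\ln\ln k+O(1))/k$ in general.

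## 1 Introduction

An input for bin packing with splittable items and cardinality constraints consists of an integer $k\ge 2$ and $n$ *items* with positive sizes $s_1,\dots,s_n$, which may exceed 1. Items can be cut into parts. The parts must be packed into a minimum number of *bins* of size 1, so that no bin receives parts of more than $k$ items. In the *dual* problem, the number of bins $m$ is given and their common size is minimized.

The problem is due to Chung et al. [4]. In their application the items are the memory requirements of processors, and the bins are memories with $k$ ports. A packing then consists of two different decisions. The first one, which we call the *wiring*, is which processors are connected to which memories. The second one is how much each processor stores in each of its memories. As Epstein, Levin and van Stee [6] explain, the reason for sharing memory is that requirements vary over time. However, the algorithms of [4, 6] compute a separate wiring for each vector of sizes. We ask how much the wiring needs to know about the sizes.

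Formally, a wiring specifies for each bin a set of items that may use it. Each such pair of an item and a bin is a *port*, and in a *$k$-wiring* every bin has at most $k$ ports. A wiring *supports* a vector $s$ if items of these sizes can be split and packed into its unit bins using only its ports.

Knowing only the total size $W$ is of little use, since then every item needs $W$ ports. Even if all sizes are at most 1, two items cannot both be confined to the same single bin when $W\ge2$. A $k$-wiring with $m$ bins must then satisfy $km\ge 2n-m$, so for $n=kW$ and large $k$, almost half of its capacity is wasted. We will see that knowing the *order* of the sizes changes this completely.

A vector is *sorted* if $s_1\ge\dots\ge s_n\ge0$. For a positive integer $W$, a wiring is *$W$-universal* if it supports every sorted vector of total size at most $W$. An *ordinal algorithm* receives only $n$, $k$ and $W=\lceil\sum_i s_i\rceil$, with the items numbered in sorted order. It must output a $k$-wiring that supports every input consistent with this information, and its cost is the number of bins. We compare this cost to $\mathrm{OPT}$, the optimal cost for the same $k$ when the sizes are known. The *absolute approximation ratio* is the supremum of the quotient over all inputs, and the *asymptotic* ratio is its limit superior as $\mathrm{OPT}\to\infty$. An ordinal algorithm for the dual problem receives only $n$, $k$ and $m$. Its cost is the smallest bin size with which the input can be packed along its wiring.

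When the sizes are known, the problem is strongly NP-hard for every fixed $k\ge2$ [4, 7]. Epstein and van Stee [7] gave a simple algorithm with ratio $2-1/k$. Epstein, Levin and van Stee [6] gave an efficient polynomial time approximation scheme (EPTAS) for $k=o(n)$ and a dual approximation scheme for constant $k$. Both rely on the fact that some optimal packing is represented by a forest. Jaykrishnan and Levin [10] later obtained an EPTAS for the dual problem with arbitrary $k$, and Kling et al. [12] gave a fast algorithm with asymptotic ratio $1+1/(k-1)$. Minimizing $k$ subject to perfectly balanced loads was studied by Kobert et al. [13] and Bals et al. [1]. All of these algorithms use the sizes to choose the wiring.

Ordinal algorithms are known from scheduling, where jobs cannot be split and so nothing is left to decide once the sizes are revealed. For makespan on identical machines, Liu, Sidney and van Vliet [15] gave an upper bound of $5/3$, and a lower bound of $3/2$ for large numbers of machines. With cardinality constraints, Epstein et al. [5] obtained a ratio of $81/41$.

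A related problem is the design of *process flexibility*, where a sparse bipartite graph between $n$ products and $n$ plants is fixed before the demands are known. For demands of bounded variation, Chou et al. [3] showed that an expander with $O(n/\varepsilon)$ edges always serves a $1-\varepsilon$ fraction of what the complete graph serves. For random demands, Chen, Zhang and Zhou [2] reduced this to $O(n\log(1/\varepsilon))$ edges. In our problem, a single item may take anything from a $1/n$ fraction of the total size to all of it, and every item must be packed completely. We are not aware of earlier work on ordinal algorithms for splittable items with cardinality constraints.

**Our results** Let
$$P(n,W)=n+W\ln\min\{n,W\}.$$
Our main result (Theorem 1) is that for $m\ge W$, a $W$-universal $k$-wiring with $m$ bins exists if $km\ge P(n,W)+cW$, where $c$ is an absolute constant, and does not exist if $km<P(n,W)-W$. The wiring can be constructed in time polynomial in $n$ and $m$.

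Consider the case $m=W$, where no space may be wasted. If the sizes are known, then $k\ge n/m+1$ suffices. If only their order is known, the threshold is $n/m+\ln\min\{n,m\}+O(1)$. Above this threshold, an ordinal algorithm solves the dual problem *exactly*. We also determine the best ordinal ratio for the dual problem, up to a factor that tends to 1 as $\min\{n,m\}$ grows, whenever $n\le(k-1)m+1$ (Theorem 3). For minimizing the number of bins with $n\ge k$ items, we obtain the ratio $1+(\ln(n/k)+O(1))/k$, up to rounding the number of bins. This is tight when $k$ divides $n$ (Theorem 2).

The lower bound in Theorem 1 is a simple count, and the difficulty lies in matching it. Only $O(W)$ ports are left to spare, so we cannot increase the degrees of all items by a constant factor, as a direct use of expanders would. Moreover, the ports must be spread almost evenly over the bins. We assign most bins to single items by the rule of consistent hashing [11, 14], and we use expanders, in the spirit of [3], only where they cost $O(W)$ ports in total. We then balance the ports by an exchange argument modeled on Walker's alias method [16].

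We also study items of size at most 1, where the dependence on $n$ disappears. For $k=2$ and $W\le n$, exactly $\lfloor(n+W)/2\rfloor$ bins are required, and the best ratio is $3/2$ (Theorem 4). For general $k$, the best asymptotic ratio is $1+(\ln k-\ln\ln k+O(1))/k$ (Theorem 5). Here the simple count gives nothing, and a different lower bound is needed.

Throughout the paper, $O(\cdot)$ terms hide absolute constants and may have either sign. The constants in our upper bounds for general $k$ are large, and we do not optimize them.

## 2 Items of arbitrary sizes

Let $\mu=\min\{n,W\}$. The vectors supported by a wiring form a polytope that is closed under decreasing entries. Hence it makes no difference that sorted vectors may have zero entries, and the permitted outputs of an ordinal algorithm are precisely the $W$-universal $k$-wirings. Every actual input has positive sizes, so $\mathrm{OPT}\ge\max\{W,\lceil n/k\rceil\}$.

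For comparison, we first recall what is possible with known sizes. The following lemma is the alias method [16] for $k=2$, and its proof is a sliding window argument as in [12].

**Lemma 1** *If $n\le(k-1)m+1$, then any $n$ items of total size at most $m$ can be packed into $m$ bins with at most $k$ parts each.*

**Proof** We use induction on $m$, where $m=1$ is trivial. By adding and enlarging items, we may assume that $n=(k-1)m+1$ and that the total size is $m$. The $k-1$ smallest items have total size at most $(k-1)m/n<1$, and the $k$ largest have total size at least $km/n\ge1$. List the items in nondecreasing order, and take the first window of $k$ consecutive items of total size at least 1. Its first $k-1$ items have total size below 1, since they are either the smallest items or part of the previous window. Fill a bin with them and a part of the last item of the window. There remain $(k-1)(m-1)+1$ items, some possibly of size zero, of total size $m-1$. □

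### 2.1 Flat inputs and a lower bound

For $1\le t\le n$, let $u^t$ be the vector whose first $t$ entries are $W/t$ and whose other entries are zero.

**Lemma 2** *Suppose that a wiring supports $u^t$ for all $a\le t\le n$. Then every sorted vector $s$ with $s_1=\dots=s_a$ can be packed along it with load at most $\sum_i s_i/W$ in each bin. In particular, if $a=1$ then the wiring is $W$-universal.*

**Proof** Let $s_{n+1}=0$ and $\theta_t=t(s_t-s_{t+1})/W\ge0$. Then $s=\sum_{t\ge a}\theta_tu^t$ and $\sum_{t\ge a}\theta_t=\sum_i s_i/W$. Take the same linear combination of the packings of the vectors $u^t$. □

**Lemma 3** *A $W$-universal wiring has at least $W$ bins and at least $P(n,W)-W$ ports.*

**Proof** The first claim is clear. Since $u^j$ is supported, item $j$ has at least $\lceil W/j\rceil$ ports. The number of ports is therefore at least $\sum_{j\le\mu}W/j+(n-\mu)\ge W\ln\mu+n-W$. □

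### 2.2 Wirings for nearly equal sizes

A vector is *$\rho$-balanced* if its entries are positive and the largest is at most $\rho$ times the smallest. We need sparse graphs that serve balanced demands without any loss.

We use the following result ([8], in the form of [9, Theorem 8.2]). For every integer $\ell\ge2$, there is an explicit 8-regular multigraph on $\ell^2$ nodes whose adjacency matrix $A$ has second largest eigenvalue at most $5\sqrt2$. Let $M$ be a sufficiently high fixed power of $(A+8I)/16$. Then $M$ is a symmetric stochastic matrix whose eigenvalues, except for that of the all-ones vector, lie in $[0,1/6]$. Each row of $M$ has at most $\Delta$ nonzero entries, for an absolute constant $\Delta$. We let $d=12\Delta$ and $h=2d$.

**Lemma 4** *For all positive integers $p,q$, one can construct in time polynomial in $p+q$ a bipartite graph $G(p,q)$, with sides $X$ and $Y$ of sizes $p$ and $q$, that has the following properties. Every node of $Y$ has degree at most $d\lceil p/q\rceil$. For any 6-balanced vectors $x$ on $X$ and $y$ on $Y$ with equal sums, there are nonnegative edge weights whose sums at the nodes are given by $x$ and $y$.*

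**Proof** Choose a square $N\ge4$ with $\max\{p,q\}\le N\le4\max\{p,q\}$, and take the matrix $M$ of order $N$. Partition $[0,1)$ into equal half-open intervals in three ways: into $p$ intervals that represent $X$, into $q$ intervals that represent $Y$, and into $N$ *cells*. Join $i\in X$ to $j\in Y$ if $i$ meets a cell $v$ and $j$ meets a cell $w$ with $M_{vw}>0$. An interval of $Y$ meets at most $N/q+2\le6\lceil p/q\rceil$ cells, and a cell meets at most two intervals of $X$. This gives the degree bound.

Scale $x$ and $y$ to have sum 1. By the max-flow min-cut theorem, it suffices to show that $x(S)+y(U)\le1$ for all nonempty $S\subseteq X$ and $U\subseteq Y$ with no edge between them. Let $\alpha=|S|/p$ and $\beta=|U|/q$. Let $S'$ and $U'$ be the sets of cells met by $S$ and $U$, and let $\alpha'=|S'|/N\ge\alpha$ and $\beta'=|U'|/N\ge\beta$. The eigenvalue bound gives
$$0=\frac1N\mathbf 1_{S'}^{\mathsf T}M\mathbf 1_{U'}\ge\alpha'\beta'-\frac16\sqrt{\alpha'(1-\alpha')\beta'(1-\beta')}.$$
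Thus $36\alpha\beta\le36\alpha'\beta'\le(1-\alpha')(1-\beta')\le(1-\alpha)(1-\beta)$, and in particular $\alpha,\beta<1$. As $x$ and $y$ are 6-balanced,
$$\frac{x(S)}{1-x(S)}\cdot\frac{y(U)}{1-y(U)}\le\frac{6\alpha}{1-\alpha}\cdot\frac{6\beta}{1-\beta}\le1.$$
This is equivalent to $x(S)+y(U)\le1$. □

**Lemma 5** *For all positive integers $T\le n$ and $q$, there is a wiring $F(T,q)$ with $q$ bins and at most $h\lceil T/q\rceil$ ports per bin that has the following property. If $T\le t<2T$ and $t\le n$, then it supports every 3-balanced vector of sizes for the items $1,\dots,t$ with total size $q$.*

**Proof** Take $G(T,q)$, where $Y$ is the set of bins. Connect item $i$, and item $i+T$ if it exists, to the neighbors of node $i\in X$. Let $x_i$ be the total size of these one or two items, where items after $t$ have size zero. The vector $x$ is 6-balanced. Apply Lemma 4 with $y=(1,\dots,1)$, and divide the weight of each edge at $i$ between its items in proportion to their sizes. □

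### 2.3 The late phases

Fix an integer $a$ with $1\le a\le\mu$. We will construct a wiring that supports $u^a,\dots,u^n$. Theorem 1 needs only $a=1$, and larger values are used in Section 3.

We regard $t=a,\dots,n$ as *time*, so that at time $t$ the vector $u^t$ must be packed. For each $T\in\{a,2a,4a,\dots\}$ with $T\le n$, *phase* $T$ consists of the times $t$ with $T\le t<2T$. The phase and its times are *early* if $4T\le W$, and *late* otherwise. Packings for different times do not compete for space. We can therefore build separate wirings for the early and the late times, and superimpose them on the same bins.

**Lemma 6** *For every $m\ge W$, there is a wiring with $m$ bins that supports $u^t$ for all late $t$. It has at most $\lceil n/m\rceil+7h$ ports per bin, and at most $n+7hW$ ports in total.*

**Proof** A late time $t<2W$ belongs to a phase with $W/4<T<2W$, and there are at most three such phases. For each of them, place $F(T,W)$ on the first $W$ bins. This handles these times and uses at most $6h$ ports in each of these bins.

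Suppose now that $n\ge2W$. Connect the first $2W$ items to the first $W$ bins by $G(2W,W)$, which uses at most $h$ further ports in each of these bins. Give each remaining item a single port, in round-robin order over all $m$ bins. The bounds on the number of ports follow.

Fix $t\ge2W$. For $b\le W$, let $r_b$ be the number of items among $2W+1,\dots,t$ that bin $b$ would receive if the round-robin used only $W$ bins. Then $|r_b-(t/W-2)|<1$, so
$$y_b:=1-r_b\frac Wt\in\left(\frac Wt,\frac{3W}t\right),\qquad \sum_{b\le W}y_b=2W\cdot\frac Wt .$$
By Lemma 4, the first $2W$ items can be packed using space $y_b$ in bin $b$. Since $m\ge W$, a bin $b\le W$ actually receives at most $r_b$ of the items $2W+1,\dots,t$, and these fit. Every bin $b>W$ receives no more of them than bin 1 does. □

### 2.4 The early phases

For the early times, we record when each port is needed. A *lease* is a pair consisting of an item and a nonempty interval of early times, during which the lease is *active*. A *track* is a multiset of leases of which at most $h$ are active at any time.

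A list of tracks defines a wiring for each early time $t$. This wiring has one bin for each track, connected to the items whose leases in that track are active at time $t$. The list is *valid* if this wiring supports $u^t$ for every early $t$. If we forget the intervals, a valid list becomes a single wiring that supports all these vectors, and each bin has at most as many ports as its track has leases.

**Lemma 7** *There is a valid list of $W$ tracks with at most $W\ln(\mu/a)+(2h+1)W$ leases in total.*

**Proof** If there are no early times, take empty tracks. Otherwise, we maintain the following state at every time $t$ of an early phase $T$. Exactly $4T$ of the $W$ bins form a *pool*. Each of the other bins is *owned* by one of the items $1,\dots,t$, and the numbers of bins owned by any two of these items differ by at most 1. At time $a$, choose any such state.

To pass from time $t-1$ to time $t$, we take bins away from their owners one at a time, always from an item among $1,\dots,t-1$ that owns the most. This keeps the counts of these items within 1 of each other. If $t$ starts a new phase $T$, we first take $2T$ bins and add them to the pool, which is possible since $4T\le W$. In every case, we then take
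$$f=\left\lfloor\frac{W-4T}{t}\right\rfloor$$
bins and give them to item $t$. The earlier items now own $W-4T-f$ bins, a number between $(t-1)f$ and $(t-1)(f+1)$. So each of them owns $f$ or $f+1$ bins, and the state is as required.

To pack $u^t$, let each item fill the bins that it owns. Their number differs from $(W-4T)/t$ by less than 1, so the remaining size of the item lies in $(4T/t-1,\,4T/t+1)$. As $4T/t>2$, the remaining sizes are 3-balanced. Their sum is $4T$, so by Lemma 5 they can be packed into the pool along $F(T,4T)$. This wiring has at most $h$ ports per bin, and it is the same throughout the phase.

The track of a bin has one lease for each period of ownership. For each phase that the bin spends in the pool, it also has one lease for each of its ports in $F(T,4T)$. All early times are at most $\mu$, so the number of leases of the first kind is at most
$$W+\sum_{t=a+1}^{\mu}\frac Wt\le W+W\ln\frac\mu a.$$
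The pool sizes double from phase to phase and never exceed $W$. Hence there are at most $2hW$ leases of the second kind. □

### 2.5 Balancing the ports

Lemma 7 controls only the average number of leases in a track. To control the maximum, we let two bins exchange their roles from some time on.

**Lemma 8** *Any $L$ tracks with at most $(K-3h)L$ leases in total can be transformed in polynomial time into $L$ tracks with at most $K$ leases each, so that the wiring defined at each early time changes only by a permutation of the bins.*

**Proof** We use induction on $L$. If every track has at most $K$ leases, as is the case for $L=1$, we are done. Otherwise, there are tracks $A$ and $B$ with $|A|\le K<|B|$.

Let $A_{<\tau}$ and $A_{\ge\tau}$ be obtained by restricting the leases of $A$ to the times before $\tau$ and to the times from $\tau$ on, where leases with empty intervals are dropped. Do the same for $B$. We replace $A$ and $B$ by the tracks
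$$A_{<\tau}\cup B_{\ge\tau}\qquad\text{and}\qquad B_{<\tau}\cup A_{\ge\tau}.$$
At each time, this either changes nothing or exchanges two bins. At most $2h$ leases are cut in two.

Let $f(\tau)=|A_{<\tau}|+|B_{\ge\tau}|$. We have $f(a)=|B|>K$, and $f(\tau)=|A|\le K$ once $\tau$ exceeds the last early time. In one step $f$ decreases by at most $h$, since at most $h$ leases of $B$ end at any given time. Hence the first $\tau$ with $f(\tau)\le K$ satisfies $f(\tau)>K-h$. Use this $\tau$ and set the first new track aside. The other $L-1$ tracks have at most
$$(K-3h)L+2h-(K-h)=(K-3h)(L-1)$$
leases, so the induction hypothesis applies. □

Figure 1 summarizes the construction. Let $c_1=12h+2$.

> Input: $n$, $W$, $m\ge W$, and $1\le a\le\min\{n,W\}$.
>
> 1. Construct the $W$ tracks of Lemma 7, and add $m-W$ empty tracks. Let $Q$ be the number of leases.
> 2. Apply Lemma 8 with $L=m$ and $K=Q/m+3h$.
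> 3. Open one bin for each track, and connect it to the items of its leases.
> 4. Superimpose the wiring of Lemma 6 on these bins.
>
> Figure 1: The basic construction.

**Lemma 9** *The wiring of Figure 1 supports $u^t$ for all $a\le t\le n$, and each of its $m$ bins has at most $(n+W\ln(\mu/a))/m+c_1$ ports.*

**Proof** Step 2 preserves validity, so Step 3 handles the early times with at most $W\ln(\mu/a)/m+5h+1$ ports per bin. Step 4 handles the late times with at most $n/m+7h+1$ ports per bin. □

### 2.6 The number of bins

Lemma 9 loses $O(m)$ ports in total. We now reduce the loss to $O(W)$.

**Theorem 1** *There is an absolute constant $c$ such that the following holds for all positive integers $n$, $W$, $m$ and $k\ge2$. If a $W$-universal $k$-wiring with $m$ bins exists, then $m\ge W$ and $km\ge P(n,W)-W$. If $m\ge W$ and $km\ge P(n,W)+cW$, then such a wiring exists, and it can be constructed in time polynomial in $n$ and $m$.*

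**Proof** The first claim is Lemma 3. For the second, let $a=1$, $C=7h+2$ and $c=Cc_1$, and use induction on $m$. If $m\le CW$, then $k\ge P(n,W)/m+c_1$, and we are done by Lemmas 9 and 2. So let $m>CW$.

If $n>kW$, then the last $k$ items always have total size at most $kW/n<1$. We give them one bin. The hypothesis holds for the other $n-k$ items and $m-1$ bins, so induction applies.

Now let $n\le kW$. Apply Lemma 6 with $W$ bins. Each bin has at most $k+7h\le(7h+1)k$ ports, so its ports can be distributed over $7h+1$ bins with at most $k$ ports each. This gives at most $m-W$ bins, and we add empty bins until there are exactly $m-W$. Call these bins *ordinary*, and reserve the other $W$ bins. The ordinary bins handle all late times, and they have room for at least $k(m-W)-n-7hW$ additional ports.

Take the $W$ tracks of Lemma 7, and consider the ordinary bins in turn. If one of the $W$ tracks has more than $k$ leases, remove from it as many leases as the current bin has room for. Make these a new track, and assign it to this bin. Dividing a track in two preserves validity.

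If at some point each of the $W$ original tracks has at most $k$ leases, we assign them to the reserved bins and stop. Otherwise, all the room in the ordinary bins is used. The number of leases left in the original tracks is then at most
$$W\ln\mu+(2h+1)W-\bigl(k(m-W)-n-7hW\bigr)\le(k+9h+1-c)W\le(k-3h)W.$$
We apply Lemma 8 to these tracks with $L=W$ and $K=k$, and assign the resulting tracks to the reserved bins. In both cases we obtain a $k$-wiring that supports every $u^t$, and it is $W$-universal by Lemma 2. All steps take time polynomial in $n$ and $m$. □

Once the sizes are revealed, the cuts can be found by one maximum flow computation. By the proof of Lemma 2, the parts can even be taken to be fixed linear functions of the sizes.

### 2.7 Approximation ratios

**Theorem 2** *There is an ordinal algorithm that uses at most*
$$\left\lceil\left(1+\frac{\ln(n/k)+c}{k}\right)\mathrm{OPT}\right\rceil$$
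*bins on every input with $n\ge k$ items. If $k$ divides $n$, then every ordinal algorithm uses at least $(1+(\ln(n/k)-1)/k)\,\mathrm{OPT}$ bins on some input with $n$ items.*

**Proof** By Theorem 1, $\max\{W,\lceil(P(n,W)+cW)/k\rceil\}$ bins suffice. Let $\Lambda=\max\{W,n/k\}\le\mathrm{OPT}$ and $y=n/\Lambda\le k$. Since $P(n,W)\le P(n,\Lambda)$, it is enough to show that $P(n,\Lambda)/\Lambda\le k-\ln k+\ln n$. If $y\ge1$, the left side equals $y-\ln y+\ln n$, and $y-\ln y$ is increasing for $y\geq 1$. If $y<1$, the left side is less than $1+\ln n$, and $1\le k-\ln k$.

For the lower bound, take $n$ items of size $1/k$, so that $\mathrm{OPT}=W=n/k$. The algorithm must output a $W$-universal $k$-wiring, and Lemma 3 gives the claim. □

By Lemma 1, every input with $n=kW$ items and total size at most $W$ has $\mathrm{OPT}\le\lceil kW/(k-1)\rceil$. Thus the logarithmic term does not depend on our choice of a particularly easy input.

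**Theorem 3** *Consider the dual problem with $n\le(k-1)m+1$, and let $\ell=\ln\min\{n,m\}$ and $\sigma=k-n/m$. If $\sigma\ge\ell+c$, then some ordinal algorithm is optimal on every input. If $\sigma<\ell-1$, then none is. In general, the best ratio of an ordinal algorithm is*
$$(1+o(1))\max\{1,\ell/\sigma\},$$
*where the $o(1)$ term tends to zero as $\min\{n,m\}\to\infty$, uniformly in $k$.*

**Proof** By Lemma 1 and scaling, the optimal bin size is $\sum_i s_i/m$. A wiring therefore has ratio at most $\rho$ if and only if it supports all sorted vectors of total size $m/\rho$. The first two claims follow from Theorem 1 with $W=m$.

For the last claim, note that $\sigma\ge1-1/m\ge1/2$ for $m\ge2$. Let $W=\lfloor m\min\{1,\sigma/(\ell+c)\}\rfloor$. This number tends to infinity, so the rounding is negligible. It satisfies $W\le m$ and $P(n,W)+cW\le n+\sigma m=km$. Theorem 1 gives a wiring of ratio at most $m/W$, which proves the upper bound.

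In particular, the best ratio $\rho$ satisfies $1\le\rho=O(\ell)$. A wiring with this ratio is $W'$-universal for $W'=\lfloor m/\rho\rfloor=(1-o(1))m/\rho$, and $\ln\min\{n,W'\}=\ell-O(\ln\ell)$. Lemma 3 gives $\sigma m\ge(1-o(1))m\ell/\rho$, which proves the lower bound. □

## 3 Items of size at most 1

In this section the algorithm also knows that no size exceeds 1, so $W\le n$. Call a vector *admissible* if it is sorted, lies in $[0,1]^n$, and has total size at most $W$. Every admissible vector is dominated by one of total size exactly $W$. Hence an ordinal algorithm must output a $k$-wiring that supports all admissible vectors.

### 3.1 An exact solution for $k=2$

As in [4, 6], we view a 2-wiring as a multigraph. Its nodes are the items, and its edges and loops are the nonempty bins.

**Theorem 4** *For $1\le W\le n$, the minimum number of bins of a 2-wiring that supports all admissible vectors is $\lfloor(n+W)/2\rfloor$. Hence, for $k=2$ and items of size at most 1, the best absolute and asymptotic ratios of an ordinal algorithm are both $3/2$.*

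**Proof** Let $\gamma=\lfloor(n-W+1)/2\rfloor$, so that $n-\gamma=\lfloor(n+W)/2\rfloor$.

A wiring with $m$ bins has at least $n-m$ components that are trees without loops. Give size 1 to the first $W-1$ items, and size $1/(n-W+1)$ to the others. A tree with $p$ items has $p-1$ bins, so it must contain at least two of the last $n-W+1$ items. Thus $n-m\le\gamma$.

For the upper bound, if $\gamma=0$ we give each item its own bin. Otherwise, partition the items into $\gamma$ classes according to their indices modulo $\gamma$. Each class has at least two items. We connect each class by a path, which uses $n-\gamma$ bins in total.

Fix an admissible vector, and call $1-s_i$ the *deficit* of item $i$. The deficits are nondecreasing, lie in $[0,1]$, and sum to at least $n-W\ge2\gamma-1$. Any two classes interleave, so their total deficits differ by at most 1. If some class had deficit below 1, the overall sum would be below $1+2(\gamma-1)$, which is impossible. So a class of $p$ items has total size at most $p-1$, the number of its bins. Every proper subset $S$ of a path is incident to at least $|S|$ bins, and has total size at most $|S|$. By the max-flow min-cut theorem, each class can be packed.

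Finally, $(n+W)/2\le\frac32\mathrm{OPT}$. The ratio $3/2$ is attained by $2W$ items of size $1/2$, for every even $W$. □

### 3.2 An algorithm for general $k$

Let $\lambda=\ln k-\ln\ln k$. Note that $\frac12\ln k\le\lambda\le k$ for all $k\ge2$. We spread the largest items thinly over the spare capacity, which lets us start the construction of Section 2 at a later time $a$.

**Lemma 10** *There is an absolute constant $c'$ and an ordinal algorithm for items of size at most 1 that uses at most $\lceil(1+(\lambda+c')/k)\,\mathrm{OPT}\rceil$ bins.*

**Proof** Let $\varepsilon=(\lambda+c_1+4)/k$, and choose a constant $k_0$ such that $k\varepsilon^2\le1$ for all $k\ge k_0$. Let $c'=\max\{c_1+4,k_0^2\}$. For $k<k_0$ it suffices to give each item its own bin, since $n\le k\cdot\mathrm{OPT}$. So let $k\ge k_0$, which implies $\varepsilon\le1$. Define
$$L=\max\{W,\lceil n/k\rceil\}\le\mathrm{OPT},\qquad m=\lceil(1+\varepsilon)L\rceil,\qquad q=\lceil2/\varepsilon\rceil,\qquad a=\lfloor m/q\rfloor+1.$$
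Append items of size zero so that $n=kL$. Then $2\le m\le2L\le n$ and $m/q<a\le m$.

Take the wiring of Lemma 9 with $m$ bins, using $m$ in the role of $W$. In addition, connect each of the items $1,\dots,a-1$ to $q$ bins, with disjoint sets of bins for different items. This is possible since $(a-1)q\le m$.

We have $q\le3/\varepsilon\le6k/\ln k$, so $\ln(m/a)\le\ln q\le\lambda+2$. The number of ports of each bin is therefore at most
$$\frac k{1+\varepsilon}+(\lambda+2)+c_1+1\le k-k\varepsilon+k\varepsilon^2+\lambda+c_1+3\le k.$$

Let $s$ be admissible. Decrease its first $a-1$ entries to $s_a$, and pack the resulting vector by Lemma 2. Each bin receives a load of at most $L/m\le1/(1+\varepsilon)\le1-\varepsilon/2$. The rest of each item $i<a$ has size at most 1. Dividing it equally among its $q$ bins adds at most $1/q\le\varepsilon/2$ to each bin. □

### 3.3 A matching lower bound

No single item needs many ports now, so we consider blocks of items. If there are few spare ports, then almost all items are confined to one bin each. These items can leave almost every bin nearly full, and a block of items of size 1 must then reach many bins to find enough space.

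**Lemma 11** *Let $W\ge k$ and $n=kW$. Every $k$-wiring that supports all admissible vectors has at least $(1+(\lambda-8)/k)W$ bins.*

**Proof** The wiring has at least $W$ bins. After adding one empty bin if necessary, it has $W+g$ bins for an integer $g\ge1$. Let $\sigma=kg/W$. Since $1\le W/k$, it suffices to prove that $\sigma\ge\lambda-7$. This is clear if $\sigma>\ln k$. So assume that $\sigma\le\ln k$, which gives $g<W$ and $\ln(W/g)=\ln(k/\sigma)\ge\lambda$.

There are at most $n+kg$ ports, and every item has at least one. Call an item *fixed* if it has exactly one port. At least $n-kg$ items are fixed. If $f_b\le k$ is the number of fixed items of bin $b$, then $\sum_b(k-f_b)\le2kg$. Hence every set $N$ of bins has at least $k|N|-2kg$ fixed items.

Let $1\le j\le W$ and $S\subseteq\{1,\dots,j\}$, and let $N$ be the set of bins connected to $S$. Give size 1 to the first $j$ items, and size $y=(1-j/W)/k$ to all others. The total size is at most $j+ny=W$, so this vector is admissible. The bins of $N$ must hold all of $S$ and all of their own fixed items. Each of these items has size at least $y$, and each item of $S$ has $1-y$ more. Therefore
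$$|N|\ge(1-y)|S|+y(k|N|-2kg)\ge\left(1-\frac1k\right)|S|+\left(1-\frac jW\right)|N|-2g,$$
and so
$$|N|\ge\frac Wj\left(\left(1-\frac1k\right)|S|-2g\right).\tag{1}$$

Let $R=\lfloor\sqrt{W/g}\rfloor\ge1$. For $r=1,\dots,R$, apply (1) with $j=r^2g$ and $S=S_r=\{(r-1)^2g+1,\dots,r^2g\}$. The number of ports of the items in $S_r$ is at least
$$W\cdot\frac{(1-1/k)(2r-1)-2}{r^2}\ge W\left(\left(1-\frac1k\right)\frac2r-\frac3{r^2}\right).$$
We have $\sum_{r\le R}2/r\ge2\ln(R+1)\ge\ln(W/g)\ge\lambda$ and $\sum_r3/r^2<5$. The blocks $S_r$ are disjoint subsets of $\{1,\dots,W\}$, and each of the last $n-W$ items has a port. Counting all ports gives
$$n+\sigma W\ge(n-W)+W\left(\left(1-\frac1k\right)\lambda-5\right).$$
Thus $\sigma\ge\lambda-\lambda/k-6\ge\lambda-7$. □

The input consisting of $kW$ items of size $1/k$ has $\mathrm{OPT}=W$, and $W$ can be arbitrarily large. Lemmas 10 and 11 therefore give the following theorem.

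**Theorem 5** *For every $k\ge2$ and items of size at most 1, the best asymptotic approximation ratio of an ordinal algorithm lies between*
$$1+\frac{\ln k-\ln\ln k-8}{k}\qquad\text{and}\qquad1+\frac{\ln k-\ln\ln k+c'}{k},$$
*where $c'$ is an absolute constant.*

## 4 Conclusions

When the sizes are known, a forest suffices for an optimal packing. When only their order and total are known, a packing of $m$ bins without waste needs $\ln\min\{n,m\}+O(1)$ ports per bin beyond the average $n/m$. With that many, one wiring serves all sorted inputs.

Because of the additive constants, our bounds do not determine the best ratio for items of size at most 1 for small $k\ge3$. The best dual ratio for $(k-1)m+1<n\le km$ also remains open. Finally, it would be interesting to know whether the bounds of Theorem 2 can be achieved for all $W$ simultaneously by the prefixes of a single sequence of bins.
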